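\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cc}{c_{check}}
\newcommand{\cs}{c_{send}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Does Anyone Have to Check?\\ Rationals vs Byzantines without Block Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the committee game of Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni, $n$ players, $f$ of them Byzantine, vote on blocks for up to $n$ rounds and observe only the number of votes. The Byzantine behaviour is fixed in advance and known. We ask whether anyone has to check a block. Against the behaviour assumed by those authors, nobody does. If $f\ge2$ and the reward covers two messages, an equilibrium with validity, termination and no checks exists exactly when the majority threshold satisfies $f+2\le\nu\le n-f$. Against the worst behaviour there is a transition. If $f/\sqrt{n\ln n}\to\lambda$, $\nu\le n-f$ and $\nu-f=n^{1-o(1)}$, the least failure probability of a strategy profile without checks is
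\[
\bigl(e^{-\pi\sqrt2/\lambda}+o(1)\bigr)\,f/n .
\]
The extremal Byzantine players ignore the block and cast a random number of votes, with a sine-squared law. In large committees with a fixed Byzantine fraction, a fixed loss from invalid blocks and $f+2\le\nu<n-f$, this behaviour removes checking from every equilibrium in public strategies, and asymptotically minimises the best payoff of such equilibria. The same holds for all Nash equilibria if messages are cheap enough.
\end{abstract}

\section{Introduction}

In a consensus-based blockchain, the members of a committee take turns proposing a block, and a block is appended once it gathers $\nu$ votes. Members are supposed to check a block before voting for it. Since checking is costly, each would rather leave it to the others. This is the verifier's dilemma \cite{LTKS}.

Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni \cite{ABPT} model the situation as a game between rational and Byzantine players. They assume that Byzantine players propose invalid blocks and vote only for invalid blocks, and conjecture that this behaviour minimises the rational players' equilibrium payoff. They seek validity by making rational players pivotal, so that checking is worth its cost. Their condition on the loss from an invalid block is inversely proportional to the probability that $\nu-f-1$ given players are all rational. This probability is exponentially small when $f$ and $\nu-f$ are proportional to $n$.

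The game offers another route to validity. A rational proposer has every reason to propose a valid block, so it is enough to find one rational proposer. Moreover, each rejected block leaves a public vote count, which depends on the types of the players who were expected to vote. We ask how far these counts can replace verification, and how Byzantine players should vote to prevent it.

\paragraph{Our contribution.}
As in \cite{ABPT}, players observe counts only, and the Byzantine behaviour is fixed before the rational players choose their strategies. We obtain three results.

First, against the behaviour of \cite{ABPT}, a roll call replaces verification (Proposition~\ref{prop:roll}). If $f\ge2$ and the reward covers two messages, there is a Perfect Bayesian equilibrium with validity, termination and no checks if and only if $f+2\le\nu\le n-f$. It needs no additional condition on the loss from invalid blocks. For $n=3f+1$ and $\nu=2f+1$ it takes fewer than $5.5$ rounds on average.

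Second, and mainly, we determine what can be done without checks against the worst Byzantine behaviour (Proposition~\ref{prop:main}). Accepting the first block blindly fails with probability at most $f/n$. If $f/\sqrt{n\ln n}\to\lambda$, $\nu\le n-f$ and $\nu-f=n^{1-o(1)}$, the counts improve this by exactly the asymptotic factor $e^{-\pi\sqrt2/\lambda}$. Thus $o(\sqrt{n\ln n})$ Byzantine players cannot stop the committee from finding a much safer proposer, while many more than $\sqrt{n\ln n}$ can make the counts useless. This result concerns strategy profiles. We turn its upper bound into an exact equilibrium only when messages are free, checking is unavailable and Byzantine proposals are invalid (Corollary~\ref{cor}).

Third, the random behaviour that hides the Byzantine players also removes the incentive to check (Proposition~\ref{prop:opt}). For a fixed Byzantine fraction, fixed payoff parameters and $f+2\le\nu<n-f$, it asymptotically minimises the best payoff of equilibria in public strategies. If $n$ messages cost at most half a check, the same holds for all Nash equilibria. So the conjecture of \cite{ABPT} fails when it is read as a choice of behaviour to which the rational players respond with their best equilibrium. We do not study Byzantine best responses to a fixed profile.

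\paragraph{Related work.}
The pivotality approach of \cite{ABPT} is developed in \cite{RFS}. Later solutions change the payments so that checking pays: fines and trap blocks in \cite{RLG}, peer prediction in \cite{ZCZ}, and certificate-based rewards with slashing in \cite{WYF}. In \cite{RLG,WYF,HHL}, rational players evaluate a strategy against the worst Byzantine response to it. We keep the payments and the order of moves of \cite{ABPT}. We know of no earlier study of validity without checks in this game.

The roll call is related to Robson's secret handshake \cite{Rob}, and it is enforced by the no-vote equilibrium of \cite{ABPT}. That noise in an aggregate signal destroys individual incentives is a known principle \cite{FLP,AS,PRU}. Lemma~\ref{lem:nocheck} applies it to noise supplied by the adversary.

The closest results to our main one come from data privacy. Counts with error $o(\sqrt n)$ allow a database to be reconstructed \cite{DN}. Dagan and Kur \cite{DK} show that bounded noise of size $O(\sqrt{n\ln(1/\delta)}/\epsilon)$ makes $n$ adaptive counts $(\epsilon,\delta)$-private, for a range of $\delta$ that includes inverse polynomials. This already gives the order $\sqrt{n\ln n}$ on the hiding side. The sine-squared density is known to minimise Fisher information on an interval \cite{Bic}, and has been used as privacy noise \cite{FS}. Our selection procedure borrows the idea of scoring players against a random table from fingerprinting codes \cite{Tar}, and its analysis uses a truncation familiar from the random energy model \cite{Der}. In group testing, \cite{SM} studies how to find non-defective items, and \cite{LW} studies recovery from adversarially perturbed counts. What we add is the exact limiting curve for selecting one good player, with a procedure that attains it against every adaptive noise of the given range.

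\section{Blockchain Consensus without Verification}

\subsection{System Model}

The committee is $\{1,\dots,n\}$. The set $B$ of Byzantine players is uniform among the subsets of size $f\ge1$, and the other players are rational. The numbers $n,f,\nu$ are common knowledge.

In round $t\le n$, player $t$ proposes a valid or an invalid block. Each player may privately check it. All players then decide simultaneously whether to vote. The number of votes is the \emph{tally} $X_t$. If $X_t\ge\nu$, the block is accepted and the game ends.

A play \emph{fails} if no valid block is accepted, that is, if it violates validity or termination. In our constructions all rational players vote in the accepting round, so they all decide the same block.

\subsection{Byzantine-Rational Game}

\paragraph{Information sets.}
A rational player knows its own type and actions, the results of its checks, and the past tallies. It does not observe who voted. A strategy is \emph{public} if its choices in a round depend on earlier rounds only through their tallies. All the equilibria proposed in \cite{ABPT} use public strategies.

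\paragraph{Rewards and costs.}
A check costs $\cc$ and a vote costs $\cs$. Those who vote in the accepting round receive $R$. If the accepted block is invalid, every rational player loses $\kappa$. We assume $\kappa>R>\cc>\cs>0$.

\paragraph{Byzantine behaviours.}
A \emph{behaviour} determines the Byzantine proposals and votes from $B$, the past tallies, the validity of the blocks proposed so far (including the current one), and coins shared by the Byzantine players. Rational players know the behaviour but not its coins. We write $Z_t\in\{0,\dots,f\}$ for the number of Byzantine votes in round $t$.

Two behaviours play a special role. Both always propose invalid blocks. Under $\beta_0$, the behaviour of \cite{ABPT}, $Z_t=f$ if the block is invalid and $Z_t=0$ otherwise. Under $\beta_*$, the $Z_t$ are independent of each other and of everything else, with law
\[
\mu(z)=\frac{2}{f+2}\sin^2\bigl(\omega(z+1)\bigr),\qquad 0\le z\le f,\qquad \omega=\frac{\pi}{f+2}.
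\]
The same formula gives $\mu(-1)=\mu(f+1)=0$.

\paragraph{Equilibrium concept.}
Once the behaviour is fixed, Byzantine moves are moves of nature in a finite game with perfect recall. We use Nash and Perfect Bayesian equilibria of this game.

\paragraph{Problem definition.}
A profile of rational strategies is \emph{check-free} if, with probability one, no rational player checks. We study
\[
e(n,f,\nu)=\sup_{\text{behaviours}}\ \min_{\text{check-free profiles}}\Pr(\text{failure}).
\]
If $\nu\le n-f$, proposing a valid block and voting blindly in round 1 shows that $e(n,f,\nu)\le f/n$.

A check-free profile is a mixture of pure ones, and deleting checks at unreached information sets does not change the outcome. In a pure profile without checks, a player's actions are determined by the past tallies. Hence so is the set $S_t$ of players who would vote in round $t$ if they were rational. We say that these players are \emph{called}. Then
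\begin{equation}\label{eq:tally}
X_t=|S_t\setminus B|+Z_t .
\end{equation}

\section{Equilibria and Limits of Check-Free Consensus}

\subsection{Equilibrium when Byzantine players vote only for invalid blocks}

\begin{proposition}\label{prop:roll}
Let $f\ge2$ and $R\ge2\cs$. Against $\beta_0$, there is a check-free Perfect Bayesian equilibrium that never fails if and only if $f+2\le\nu\le n-f$. In that case, put
\[
L=\left\lceil\frac{n-2}{\min(f,\nu-f)}\right\rceil .
\]
The equilibrium can be chosen so that each rational player votes at most twice, and the accepting round is at most $f+L+2$, with mean $L+1+\frac{n+1}{n-f+1}$.
\end{proposition}

The committee calls future proposers one at a time until one of them answers. This alone is not an equilibrium, since a rational player could save a message by staying silent and passing for Byzantine. The committee therefore completes the roll call. A silent rational player then raises the number of apparent Byzantine players to $f+1$, and all voting stops. For $n=3f+1$ and $\nu=2f+1$, completing the roll call takes $L=3$ rounds.

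\begin{proof}
Steps 1--4 assume $f+2\le\nu\le n-f$. Put $g=\min(f,\nu-f)-1\ge1$.
\begin{enumerate}
\item \emph{The roll call.} Rational proposers propose valid blocks and nobody checks. When at most $g$ players are called,
\[
X_t=f\cdot\ind_{(\text{block $t$ is invalid})}+|S_t\setminus B|\le f+g<\nu .
\]
So the block is rejected. Since $g<f$, division by $f$ recovers both terms from the tally.

In rounds $t=1,2,\dots$, call the single player $t+L+1$, until a called player answers, say in round $r\le f+1$. Put $I=r+L+1$. We have $I\le n$, because $L\le\lceil (n-2)/2\rceil$ and $f\le\lfloor (n-2)/2\rfloor$. In the next $L$ rounds call players $I+1,\dots,n$ in consecutive disjoint groups of size at most $g$, possibly empty. This is possible since $n-I\le n-L-2\le Lg$. In round $I$ everybody is called.

Player $I$ is rational, so a valid block is accepted in round $I$. The position $r$ of the first rational player in a random order has mean $(n+1)/(n-f+1)$. Rational players $j\le L+1$ earn $R-\cs$, and the others earn $R-2\cs$.

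\item \emph{Off the path.} Let $x(B)$ be the tally sequence produced in step 1. A tally history is \emph{regular} if it is a prefix of $x(B')$ for some set $B'$ of size $f$. After an irregular history, rational players propose valid blocks and neither check nor vote. This is optimal under any beliefs: the history stays irregular, and a single deviator cannot raise a tally above $f+1<\nu$.

The remaining information sets have a regular history but are never reached in step 1. We call them \emph{free}.

\item \emph{The profile is a Nash equilibrium, whatever is played at free information sets.} A player $j\le L+1$ already has the largest possible payoff. A player $j>L+1$ can earn more than $R-2\cs\ge0$ only if a valid block is accepted in the first round in which it votes. We show that this cannot happen.

Fix $B\not\ni j$ and put $A=B\cup\{j\}$. Suppose that in rounds $1,\dots,t$ player $j$ has not voted, the other rational players have followed the roll call, and the history is a prefix of $x(B')$. Consider the disjoint \emph{cells}
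\[
S_1,\dots,S_t\qquad\text{and}\qquad\{u\}\quad\text{for } u\le\min(t,L+1).
\]
Decoding the tallies shows that $A$ and $B'$ have equally many members in each cell. Every proposer $u$ with $L+1<u\le t$ has already been called alone. Therefore every set of size $f$ with these cell counts produces the same first $t$ tallies.

Since $|A|=|B'|+1$, some member of $A$ lies in no cell. Deleting it gives a set $B''\subset A$ of size $f$ with the same cell counts. Every rational player other than $j$ lies outside $B''$, and has seen exactly what it would see in step 1 under $B''$. It is thus at an on-path information set, and follows the prescription in round $t+1$. Moreover, the cells of a completed roll call cover the committee, so the roll call is not complete, and $|S_{t+1}|\le g$.

By induction, up to and including the first round in which $j$ votes, at most $g$ other rational players vote in any round. (None does once the history is irregular.) A valid block in that round gets at most $g+1<\nu$ votes.

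\item \emph{Perfection.} All choices are binary. For small $\delta>0$, give each prescribed action probability $1-\delta$. Assign to each free information set an agent with its player's payoff, who must give each action probability at least $\delta$. Take a Nash equilibrium among these agents, and then a limit point of the strategies and Bayes beliefs as $\delta\to0$.

The resulting assessment is consistent. No one-shot deviation is profitable at a free information set by construction, at an irregular history by step 2, or on the path by step 3. In a finite game with perfect recall, a consistent assessment without profitable one-shot deviations is a sequential equilibrium \cite{HJS}. In particular it is Perfect Bayesian.

\item \emph{Necessity.} If $\nu>n-f$, no valid block is ever accepted. If $\nu\le f$, the play fails when $1\in B$. Let $\nu=f+1$, and suppose that a check-free profile never fails. We may take it pure.

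When $B=\{n-f+1,\dots,n\}$, a valid block is accepted by round $n-f$. So there is a first round $t\le n-f$ in which some $i\ne t$ is called. Choose $B'\subseteq\{t,\dots,n\}\setminus\{i\}$ of size $f$ with $t\in B'$. Before round $t$ only the current proposer can be called, and it is rational under both sets. Hence $B'$ gives the same history. In round $t$ an invalid block then receives at least $f+1$ votes, a contradiction.\qedhere
\end{enumerate}
\end{proof}

The roll call is not safe against other behaviours. A Byzantine player who answered the call would have its block accepted. This leads to the question of what survives when the behaviour is the worst one.

\subsection{The transition when $f$ is of order $\sqrt{n\ln n}$}

Put $\rho(\lambda)=e^{-\pi\sqrt2/\lambda}$, with $\rho(0)=0$ and $\rho(\infty)=1$.

\begin{proposition}\label{prop:main}
Let $n\to\infty$ with $f/\sqrt{n\ln n}\to\lambda\in[0,\infty]$, $\nu\le n-f$ and $\nu-f=n^{1-o(1)}$. Then
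\[
e(n,f,\nu)=\bigl(\rho(\lambda)+o(1)\bigr)\frac fn .
\]
\end{proposition}

The intuition is as follows. One player's type moves a tally by at most one, while the Byzantine players can move it by $f$. Against $\beta_*$, $n$ rounds of random calls give each player a log-likelihood score with standard deviation about $\pi\sqrt n/f$. The committee needs only one proposer, so it can take the best of $n^{1-o(1)}$ candidates. That candidate's score lies about $\sqrt{2\ln n}$ standard deviations from the mean. The product of these two quantities is the exponent.

We first record the properties of $\mu$, and then prove the two bounds.

\begin{lemma}\label{lem:sine}
Let $Z$ have law $\mu$ and put $\xi=\cot(\omega(Z+1))$. Then $\xi$ is symmetric, $\E\xi^2\le1$, and $\Pr(|\xi|>u)\le2/u^3$ for $u>0$. Moreover, for $d=\pm1$,
\[
\sqrt{\frac{\mu(Z+d)}{\mu(Z)}}=\cos\omega+d\,\xi\sin\omega,
\qquad
\sum_{z=0}^f\sqrt{\mu(z)\mu(z+d)}=\cos\omega .
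\]
\end{lemma}

\begin{proof}
We have $\sum_{z=0}^f\sin^2(\omega(z+1))=(f+2)/2$. So $\mu$ is a probability law and $\E\xi^2=2(f+1)/(f+2)-1\le1$. The map $z\mapsto f-z$ preserves $\mu$ and changes the sign of $\xi$. If $|\xi|>u$, the angle $\omega(Z+1)$ is within $1/u$ of $0$ or $\pi$. There are at most $2/(u\omega)$ such values of $Z$, each of probability at most $2\omega/(\pi u^2)$. The first identity is the addition formula for the sine, and the second is its expectation.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $f/\sqrt{n\ln n}\to\lambda\in(0,\infty]$ with $f<n$. Against $\beta_*$, let $V$ and $J$ be the probabilities that a valid block and an invalid block, respectively, are accepted. Uniformly over $\nu$ and over check-free profiles,
\[
J\ge\frac{f}{n-f}\bigl(\rho(\lambda)V-o(1)\bigr),
\qquad
1-V\ge\bigl(\rho(\lambda)-o(1)\bigr)\frac fn .
\]
\end{lemma}

The idea is to exchange the selected proposer with a Byzantine player. Whichever proposer was selected, the observed tallies keep at least a fraction $\rho(\lambda)-o(1)$ of their likelihood.

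\begin{proof}
Both inequalities are linear in $(V,J)$, so we may take the profile pure. Extend the tallies to $n$ rounds by putting $S_t=\emptyset$ after acceptance. By \eqref{eq:tally}, their law given $B$ is
\[
P_B(x)=\prod_{t=1}^n\mu\bigl(x_t-|S_t\setminus B|\bigr),
\]
where $S_t$ depends on $x_1,\dots,x_{t-1}$ and $\mu$ vanishes outside $\{0,\dots,f\}$.
\begin{enumerate}
\item \emph{A typical event.} Fix $B$, $j\in B$ and $\eta>0$. Let $\eps_{it}=1$ if $i\in S_t$ and $\eps_{it}=-1$ otherwise. Put
\[
\xi_t=\cot(\omega(Z_t+1)),\qquad M_i=\sum_t\eps_{it}\xi_t,\qquad b=\sqrt{2n\ln n}.
\]
The sign $\eps_{it}$ is determined before round $t$ and $\xi_t$ is symmetric. So, for each $i$, the terms of $M_i$ are independent copies of $\xi$. With probability $1-o(1)$,
\[
\max_t|\xi_t|\le n^{2/5},\qquad \sum_t\xi_t^2\le n\sqrt{\ln n},\qquad M_j\le\eta b,\qquad \min_iM_i\ge-(1+\eta)b .
\]
The first three statements follow from Lemma~\ref{lem:sine} with a union bound, Markov's inequality and Chebyshev's inequality. For the last, discard the terms of absolute value above $n^{2/5}$, which changes nothing on the first event. Bernstein's inequality bounds the probability that the remaining sum is below $-(1+\eta)b$ by
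\[
\exp\left(-\frac{(1+\eta)^2b^2}{2n+\frac23n^{2/5}(1+\eta)b}\right)=n^{-(1+\eta)^2+o(1)} .
\]
A union bound over $i$ completes the step.

\item \emph{The exchange.} For $i\notin B$, write $B^{ji}=(B\setminus\{j\})\cup\{i\}$. To produce the same tally, $B^{ji}$ needs noise $Z_t+d_t$, where $d_t=(\eps_{it}-\eps_{jt})/2$. We have $\omega b\to\pi\sqrt2/\lambda<\infty$, so $\max_t|\xi_t|\tan\omega=o(1)$ on the typical event. Using Lemma~\ref{lem:sine} and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get on that event, for all $i\notin B$ at once,
\begin{align*}
\ln\frac{P_{B^{ji}}(X)}{P_B(X)}
&=2\sum_{t:\,d_t\ne0}\bigl(\ln\cos\omega+\ln(1+d_t\xi_t\tan\omega)\bigr)\\
&\ge2n\ln\cos\omega+(M_i-M_j)\tan\omega-2\tan^2\omega\sum_t\xi_t^2\\
&\ge-(1+2\eta)\frac{\pi\sqrt2}{\lambda}-o(1).
\end{align*}

\item \emph{Counting.} Let $A_i$ be the set of tally sequences that first reach $\nu$ in round $i$. These sets are disjoint. Since $\eta$ is arbitrary, steps 1 and 2 give
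\[
\sum_{i\notin B}P_{B^{ji}}(A_i)\ge\rho(\lambda)\sum_{i\notin B}P_B(A_i)-o(1),
\]
uniformly in $B$, $j$ and the profile. Sum over $j\in B$ and average over $B$. On the left, each pair $(B',i)$ with $i\in B'$ occurs $n-f$ times, so we obtain $(n-f)J$. The right side is at least $f(\rho(\lambda)V-o(1))$, because only rational players propose valid blocks. This is the first inequality. With $1-V\ge J$ it gives $(n-f+f\rho(\lambda))(1-V)\ge f(\rho(\lambda)-o(1))$, which implies the second.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:find}
Under the assumptions of Proposition~\ref{prop:main} with $\lambda<\infty$, we have $e(n,f,\nu)\le(\rho(\lambda)+o(1))f/n$.
\end{lemma}

The difficulty is that the Byzantine votes need not follow any fixed law. We call the last proposers according to a random table, and score them with the tangent of the centred tally. Extreme Byzantine votes make the scores noisier. But since $\tan'=1+\tan^2$, they also make a missing vote more visible. If $v$ is the mean squared tangent, the signal-to-noise ratio is proportional to $(1+v)/(2\sqrt v)$, which is at least $1$ however the Byzantine players vote.

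\begin{proof}
Fix $\lambda'>\lambda$, $\eta\in(0,1/10)$, and $a$ with $\pi\lambda/(2\lambda')<a<\pi/2$. Put
\[
k=\lceil n^{1-\eta}\rceil,\quad N=n-k,\quad C=\{N+1,\dots,n\},\quad \gamma=1-2\eta,\quad w=\frac{\pi}{\lambda'\sqrt{n\ln n}} .
\]
Let $\psi(y)=\tan(wy)$ for $|wy|\le a$, and extend $\psi$ continuously by constants. It is bounded and nondecreasing. Also $\psi^2$ is $O(w)$-Lipschitz, and $w\sqrt n\to0$. All error terms below are uniform in the behaviour.
\begin{enumerate}
\item \emph{The profile.} Draw a table of independent uniform signs $\eps_{jt}$, for $j\in C$ and $t\le N$. Rational proposers propose valid blocks. In round $t\le N$, call $S_t=\{j\in C:\eps_{jt}=1\}$. For large $n$ we have $k+f<\nu$, so these blocks are rejected. Put
\[
Y_t=X_t-|S_t|-\frac f2=Z_t-\frac f2-|S_t\cap B|,
\qquad
v=\frac1N\sum_{t\le N}\psi\Bigl(X_t-\frac{k+f}{2}\Bigr)^2 .
\]
Let $s$ be the least multiple of $\eta$ with $s\ge\sqrt v+\eta$. It depends only on the tallies, and ranges over a finite set independent of $n$. Define
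\[
\theta_s=\frac{\gamma}{s}\sqrt{\frac{2\ln n}{N}},\qquad
W_j=\prod_{t\le N}\bigl(1+\theta_s\eps_{jt}\psi(Y_t)\bigr),\qquad
W=\sum_{j\in C}W_j .
\]
The weights are positive for large $n$. Select $I=j$ with probability $W_j/\max(W,k)$, and select $I=n$ with the remaining probability $(1-W/k)_+$. After round $N$, everybody is called in round $I$ and nobody in other rounds. The play can fail only if $I\in B$, and
\begin{equation}\label{eq:select}
\Pr(I\in B)\le\frac fn\left(\max_{i\in C}\E[W_i\mid i\in B]+\max_B\E[(1-W/k)_+\mid B]\right).
\end{equation}
The table and the selection coin are independent of $B$ and of the Byzantine coins. For each behaviour, some value of them does at least as well as the average, and this value defines a pure check-free profile. It remains to bound the two terms in \eqref{eq:select}.

\item \emph{Byzantine weights are small.} Let $i\in B\cap C$. Row $i$ of the table has no effect on the tallies. Condition on $B$, the Byzantine coins and all other rows. This fixes $v$, $s$ and
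\[
y_t=X_t-|S_t\setminus\{i\}|-f/2 .
\]
We have $Y_t=y_t-1$ if $\eps_{it}=1$, and $Y_t=y_t$ otherwise. So the conditional mean of $W_i$ is
\begin{equation}\label{eq:byz}
\prod_{t\le N}\Bigl(1-\frac{\theta_s}{2}\Delta_t\Bigr)\le\exp\Bigl(-\frac{\theta_s}{2}\sum_{t\le N}\Delta_t\Bigr)\le1,
\qquad \Delta_t=\psi(y_t)-\psi(y_t-1).
\end{equation}
Given only $i\in B$, with probability $1-o(1)$ we have
\[
|B\cap C|\le\sqrt n
\qquad\text{and}\qquad
\bigl||S_t\setminus\{i\}|-k/2\bigr|\le\sqrt n\quad\text{for all }t\le N.
\]
The first statement follows from Markov's inequality, since the mean is at most $1+kf/n=o(\sqrt n)$. The second follows from Hoeffding's inequality and a union bound.

On this event every $y\in[y_t-1,y_t]$ satisfies $|y|\le f/2+\sqrt n+1$. Hence $|wy|<a$ and $\psi'(y)=w(1+\psi(y)^2)$. Such a $y$ is also within $\sqrt n+1$ of $X_t-(k+f)/2$. Therefore $\sum_t\Delta_t=wN(1+v+o(1))$, and
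\[
\frac{\theta_s}{2}\sum_t\Delta_t=\gamma\,\frac{\pi\sqrt2}{\lambda'}\,\frac{1+v}{2s}+o(1).
\]
Finally, $2s\le2\sqrt v+4\eta\le(1+v)(1+4\eta)$. By \eqref{eq:byz},
\begin{equation}\label{eq:first}
\E[W_i\mid i\in B]\le\exp\left(-\frac{1-2\eta}{1+4\eta}\cdot\frac{\pi\sqrt2}{\lambda'}\right)+o(1).
\end{equation}

\item \emph{Rational weights sum to at least about $k$.} Now condition on $B$, the Byzantine coins and the Byzantine rows, and reveal the other rows one column at a time. The second expression for $Y_t$ shows that it is determined before column $t$ is revealed.

Fix one of the possible values $\sigma$ of $s$, and put
\[
h_t=\theta_\sigma\psi(Y_t)\,\ind_{(\sum_{u\le t}\psi(Y_u)^2\le\sigma^2N)},
\qquad
M_{jt}=\prod_{u\le t}(1+\eps_{ju}h_u)\quad(j\in C\setminus B).
\]
Each $h_t$ is determined before column $t$. Moreover $\max_t|h_t|=o(1)$ and $\sum_th_t^2\le2\gamma^2\ln n$ on every play. Stop $M_{jt}$ when it first exceeds $n^\gamma$, and let $\widetilde M_j\le2n^\gamma$ be its final value.

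The stopped processes are martingales of mean one. So are their pairwise products, because the signs in a column are independent. The $\widetilde M_j$ are thus uncorrelated, and their sum has variance at most $2kn^\gamma=o(k^2)$. Its mean is $|C\setminus B|\ge k-f=(1-o(1))k$.

To undo the stopping, note that for all sufficiently small $h$,
\[
\tfrac12\bigl((1+h)^{1+\eta}+(1-h)^{1+\eta}\bigr)=1+\tfrac12\eta(1+\eta)h^2+O(h^4)\le e^{\eta(1+2\eta)h^2/2}.
\]
Thus $M_{jt}^{1+\eta}\exp(-\frac12\eta(1+2\eta)\sum_{u\le t}h_u^2)$ is a supermartingale, and optional stopping gives $\E\widetilde M_j^{1+\eta}\le n^{\eta(1+2\eta)\gamma^2}$. It follows that
\[
\E\bigl[\widetilde M_j\ind_{(\widetilde M_j>n^\gamma)}\bigr]\le n^{\eta(1+2\eta)\gamma^2-\eta\gamma}=n^{-4\eta^3\gamma}=o(1).
\]
Since $M_{jN}\ge\widetilde M_j-\widetilde M_j\ind_{(\widetilde M_j>n^\gamma)}$, we conclude that
\begin{equation}\label{eq:lln}
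\E\Bigl(1-\frac1k\sum_{j\in C\setminus B}M_{jN}\Bigr)_+=o(1).
\end{equation}

Given $B$ alone, with probability $1-o(1)$ we have $||S_t|-k/2|\le\sqrt n$ for all $t\le N$. Then $\sum_t\psi(Y_t)^2=N(v+o(1))\le s^2N$ for large $n$. In that case $W_j=M_{jN}$ for $\sigma=s$ and all $j\in C\setminus B$. Summing \eqref{eq:lln} over the finitely many $\sigma$ gives $\E[(1-W/k)_+\mid B]=o(1)$, uniformly in $B$.
\end{enumerate}
Insert this bound and \eqref{eq:first} in \eqref{eq:select}. Let $n\to\infty$, and then $\eta\downarrow0$ and $\lambda'\downarrow\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The lower bound is Lemma~\ref{lem:hide} when $\lambda>0$, and is trivial when $\lambda=0$. The upper bound is Lemma~\ref{lem:find} when $\lambda<\infty$, and is $e(n,f,\nu)\le f/n$ when $\lambda=\infty$.
\end{proof}

We do not claim that the profile of Lemma~\ref{lem:find} is an exact equilibrium. For large $n$ it gives each rational player at least $R-n\cs-\kappa f/(n-f)$, so a deviation gains at most $n\cs+\kappa f/(n-f)$. In the following limiting case the bound is attained by an exact equilibrium.

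\begin{corollary}\label{cor}
Under the assumptions of Proposition~\ref{prop:main}, suppose that $\nu<n-f$, that $\cs=0$, and that rational players cannot check. Against every behaviour that always proposes invalid blocks, some Nash equilibrium fails with probability at most $(\rho(\lambda)+o(1))f/n$.
\end{corollary}

\begin{proof}
If $\lambda=\infty$, use blind voting in round 1, where nobody is pivotal. Otherwise take the pure profile of Lemma~\ref{lem:find}, in which $I$ is a function of the first $N$ tallies. Redefine $I=n$ when one of them exceeds $k+f$, which never happens under that profile. Put $m=k+2f+2$, so that $m+f<\nu$ for large $n$.

Keep this rule for $I$ and the play after round $N$. Among all pure choices of proposals and of called sets of size at most $m$ in the first $N$ rounds, take one that minimises $\Pr(I\in B)$. Wherever it calls exactly $m$ players, drop one. The tally still exceeds $k+f$, so $I$ does not change.

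Now any pure deviation by a player $i$ in the first $N$ rounds stays in the class. It has no effect when $i\in B$, so it cannot lower $\Pr(I\in B\mid i\notin B)$. After round $N$ no single player can change the accepting round. Hence no deviation improves on the payoff $R-\kappa\Pr(I\in B\mid i\notin B)$.
\end{proof}

\subsection{Equilibria when Byzantine players vote at random}

Since $\beta_*$ defeats check-free profiles when $f$ is large, one may expect rational players to return to checking. They do not, because the noise also hides the effect of any one vote.

\begin{lemma}\label{lem:nocheck}
Put $G=R+\kappa+n\cs$. Against $\beta_*$:
\begin{enumerate}
\item[(a)] if $\cc>n\cs+\kappa\omega\sqrt n$, every Nash equilibrium is check-free;
\item[(b)] if $\cc>\cs+2\omega\sqrt{(R+\kappa)G}+\omega^2G$, every Nash equilibrium in public strategies is check-free.
\end{enumerate}
\end{lemma}

When $f$ is proportional to $n$ and $R,\cc,\cs$ are fixed, the condition in (b) holds for large $n$ whenever $\kappa=o(n)$.

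\begin{proof}
Suppose otherwise, and let $t$ be the last round in which some rational player checks with positive probability. Take a player $i$ and an on-path information set $h$ of round $t$ at which it does so. Conditional on $h$, checking and then following its strategy is optimal for $i$. Payoffs below are counted from $h$.

\emph{(a)} Consider the deviation in which, from $h$ on, $i$ never checks, always votes, and proposes a valid block if its turn comes. Fix $B$, the play before $h$ and the private coins of the rational players. Let $P$ and $Q$ be the laws of the remaining tallies when $i$ checks and when it deviates.

Along a tally sequence in the support of $P$, the other players act identically in the two cases. Indeed, they do not see $i$'s check, and they check no later proposal. So in each round the numbers of rational votes differ by at most one. Applying Lemma~\ref{lem:sine} round by round gives $\sum_x\sqrt{P(x)Q(x)}\ge\cos^n\omega$. The total variation distance is therefore at most $\sqrt{1-\cos^{2n}\omega}\le\omega\sqrt n$.

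Couple the two cases so that their tallies differ with at most this probability. When they agree, the deviation gives at least the same reward and at most the same loss. When they differ, reward minus loss falls by at most $\kappa$, since it always lies in $[R-\kappa,R]$ under the deviation and never exceeds $R$. The deviation thus gains at least $\cc-n\cs-\kappa\omega\sqrt n>0$, a contradiction.

\emph{(b)} Now let $i$ vote without checking in round $t$, and afterwards follow its strategy, except that it neither checks nor votes whenever the strategy asks for a check. On the equilibrium path this exception never arises.

Let the state $y$ consist of $B$, the validity of the current block, and the votes that the rational players would cast in round $t$ if $i$ checked. Let $P$ and $Q$ be the laws of $(y,X_t)$, given $h$, when $i$ checks and when it deviates. They give $y$ the same law, and given $y$ the tally is shifted by at most one. By Lemma~\ref{lem:sine},
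\[
\sum\bigl(\sqrt P-\sqrt Q\bigr)^2\le2-2\cos\omega\le\omega^2 .
\]
For $x\ge\nu$, put $\ell(y,x)=\kappa$ if the block is invalid and $\ell(y,x)=0$ otherwise. For $x<\nu$, let $R-\ell(y,x)$ be $i$'s expected payoff from round $t+1$ on, under the modified strategy. As strategies are public, this payoff depends only on $B$ and the tallies. We have $0\le\ell\le G$.

Checking yields at most $R-\E_P\ell-\cc$, and the deviation yields $R-\E_Q\ell-\cs$. Since doing nothing guarantees $-\kappa$, optimality of checking implies $\E_P\ell\le R+\kappa$. The triangle inequality for the vectors $\sqrt{\ell P}$ and $\sqrt{\ell Q}$ gives $\sqrt{\E_Q\ell}\le\sqrt{\E_P\ell}+\omega\sqrt G$. Hence
\[
\E_Q\ell-\E_P\ell\le2\omega\sqrt{(R+\kappa)G}+\omega^2G<\cc-\cs ,
\]
and the deviation is profitable, a contradiction.
\end{proof}

\begin{proposition}\label{prop:opt}
Fix $\kappa>R>\cc$, and let $n\to\infty$ with $f/n\to p\in(0,1/2)$ and $f+2\le\nu<n-f$. Consider either
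\begin{enumerate}
\item[(a)] all Nash equilibria, with $n\cs\le\cc/2$; or
\item[(b)] Nash equilibria in public strategies, with $\cs<\cc$ fixed.
\end{enumerate}
For large $n$, every such equilibrium against $\beta_*$ is check-free and fails with probability at least $p-o(1)$. Let $U(\beta)$ be the supremum, over these equilibria against $\beta$, of the expected average payoff of the rational players. Then
\[
\max\Bigl(0,\,R-\cs-\frac fn\kappa\Bigr)\le\inf_\beta U(\beta)\le U(\beta_*)\le\max\Bigl(0,\,R-\cs-\frac fn\kappa\Bigr)+o(1).
\]
\end{proposition}

The two terms of the maximum are the payoffs of two bad equilibria identified in \cite{ABPT}: nobody votes, or everybody votes blindly. They are available against every behaviour. Against $\beta_*$, nothing asymptotically better is.

\begin{proof}
Never checking or voting is an equilibrium against every behaviour, since $f+1<\nu$. It yields $0$. Proposing valid blocks and always voting without checking is also an equilibrium, since $n-f-1\ge\nu$ and $R>\cs$. Its average payoff is at least $R-\cs-\kappa f/n$. Both profiles are public, which gives the first inequality.

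Since $\omega=O(1/n)$, the relevant condition of Lemma~\ref{lem:nocheck} holds for large $n$. So the equilibria against $\beta_*$ are check-free. Put $q=f/n$. Lemma~\ref{lem:hide} with $\lambda=\infty$ gives $J\ge qV/(1-q)-o(1)$ and $V\le1-q+o(1)$. The second bound is the claim on failure. By the first, the expected average payoff is at most
\[
(R-\cs)V-(\kappa-R+\cs)J\le\frac{V}{1-q}\,(R-\cs-q\kappa)+o(1).
\]
As $0\le V/(1-q)\le1+o(1)$, the last inequality follows.
\end{proof}

In contrast, $U(\beta_0)\ge R-2\cs$ for large $n$ whenever $R\ge2\cs$. Indeed, step 3 in the proof of Proposition~\ref{prop:roll} allows any play at free information sets, so the roll call is also a Nash equilibrium in public strategies. In case (b), $\beta_0$ is therefore strictly less damaging than $\beta_*$ for large $n$ whenever $R>2\cs$ and $p\kappa>\cs$. In case (a), $U(\beta_0)\to R$, so $\beta_0$ is asymptotically as harmless as a behaviour can be.

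\section{Conclusion and Future Work}

Vote counts can replace block verification against Byzantine players who support only invalid blocks. Against the worst behaviour fixed in advance, and with $\nu\le n-f$ and $\nu-f=n^{1-o(1)}$, they reduce the failure probability by the factor $e^{-\pi\sqrt2/\lambda}$, where $\lambda=\lim f/\sqrt{n\ln n}$. Random votes with a sine-squared law are extremal.

The results depend on two features of the game. The lower bounds need anonymous counts, and the constructions need a behaviour that cannot adapt to the chosen profile. Within the game, two questions remain open. We do not know whether the bound of Proposition~\ref{prop:main} is attained by exact equilibria when messages are costly and checks are available. We also do not know whether Proposition~\ref{prop:opt}(b) extends to non-public strategies, in which a check may help a player predict later votes.

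\begin{thebibliography}{99}\small
\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 2000.
\bibitem{ABPT} Y. Amoussou-Guenou, B. Biais, M. Potop-Butucaru and S. Tucci-Piergiovanni. Rationals vs Byzantines in consensus-based blockchains. arXiv:1902.07895, 2019.
\bibitem{RFS} Y. Amoussou-Guenou, B. Biais, M. Potop-Butucaru and S. Tucci-Piergiovanni. Committee-based blockchains as games between opportunistic players and adversaries. \emph{Review of Financial Studies}, 2024.
\bibitem{Bic} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Annals of Statistics}, 1981.
\bibitem{DK} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817, 2020.
\bibitem{Der} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 1981.
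\bibitem{DN} I. Dinur and K. Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem{FS} F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. \emph{Automatica}, 2019.
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 1998.
\bibitem{HHL} H. Halaburda, Z. He and J. Li. An economic model of consensus on distributed ledgers. arXiv:2612.11166, 2026.
\bibitem{HJS} E. Hendon, H. J. Jacobsen and B. Sloth. The one-shot-deviation principle for sequential rationality. \emph{Games and Economic Behavior}, 1996.
\bibitem{LW} Y.-H. Li and I-H. Wang. Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements. arXiv:2101.12653, 2021.
\bibitem{LTKS} L. Luu, J. Teutsch, R. Kulkarni and P. Saxena. Demystifying incentives in the consensus computer. \emph{CCS}, 2015.
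\bibitem{PRU} M. Pai, A. Roth and J. Ullman. An antifolk theorem for large repeated games. \emph{ACM Transactions on Economics and Computation}, 2016.
\bibitem{RLG} M. Reynouard, R. Laraki and O. Gorelkina. BAR Nash equilibrium and application to blockchain design. arXiv:2401.16856, 2024.
\bibitem{Rob} A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. \emph{Journal of Theoretical Biology}, 1990.
\bibitem{SM} A. Sharma and C. R. Murthy. On finding a subset of non-defective items from a large population. \emph{IEEE Transactions on Signal Processing}, 2018.
\bibitem{Tar} G. Tardos. Optimal probabilistic fingerprint codes. \emph{STOC}, 2003.
\bibitem{WYF} F. Wang, J. Yu and Z. Fang. Towards achieving incentive guarantees for Proof-of-Stake BFT consensus. arXiv:2612.30737, 2026.
\bibitem{ZCZ} Z. Zhao, X. Chen and Y. Zhou. It takes two: a peer-prediction solution for blockchain verifier's dilemma. arXiv:2406.01794, 2024.
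\end{thebibliography}

\end{document}
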